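# WHICH COVARIANCE SPARSITY HELPS VARIABLE SELECTION? BICLIQUES, FACTORS AND BANDED INVERSES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li and Shao (2015) proposed that sparsity of the covariate covariance matrix $\Sigma$, or of its inverse, should replace the irrepresentable condition in variable selection. Their theory also bounds a norm of $\Sigma^{-1}$. We study what covariance structure achieves without such a bound, for $p$ sub-Gaussian covariates of which at most $s$ are active. Suppose that the unknown $\Sigma$ is a factor component of rank $r$ plus a positive definite matrix whose graph of nonzero entries contains no biclique $K_{t,t}$. For fixed $r$ and $t$, and $n\ge \mathrm{poly}(s)\log^2p$ observations, we select the true model at the signal strength required by best subset selection, up to a constant, in $np^{\max(2,r)}(s\log p)^{O(s)}$ operations. Conversely, under the randomized exponential time hypothesis, time $p^{cs}$ is needed for large fixed even $s$ in each of four cases: $\Sigma$ has a bipartite graph, $\Sigma$ is $\ell_q$-sparse with $q>0$, there are $2s$ factors, or $\Sigma^{-1}$ is banded. Under that hypothesis, a subgraph-closed family of covariance patterns therefore allows selection with a power of $p$ independent of $s$ if and only if it excludes some biclique.

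*Key words and phrases:* Best subset selection, computational complexity, factor model, high-dimensional data, selection consistency, sparse covariance matrix.

## 1. Introduction

Consider $n$ independent observations from the linear model

$$y_i=x_i'\beta+\sigma_i\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

The $x_i$ are identically distributed $p$-vectors with mean zero and unknown covariance matrix $\Sigma$. The errors $\varepsilon_i$ have mean zero and are independent of the covariates, and $0<\sigma_i\le\sigma$. We wish to find $\mathcal M=\{j:\beta_j\ne0\}$, knowing that $|\mathcal M|\le s$. Throughout, $p\ge3$ and $1\le s\le p$.

The statistical difficulty of this task is governed by

$$\Delta=\min_{|T|\le s,\ T\not\supset\mathcal M}\ \ \min_{\mathrm{supp}(b)\subset T}\ \frac{(\beta-b)'\Sigma(\beta-b)}{|\mathcal M\setminus T|}, \tag{1.2}$$

the smallest loss of fit per omitted variable. Best subset selection is selection-consistent when $n\gtrsim s\log p$ and $n\Delta\gtrsim\sigma^2\log p$, and the second requirement is necessary in the minimax sense (Wainwright (2009), Gao and Aragam (2025)). It examines about $p^s$ models, however. Faster methods need more from the design. The LASSO needs the irrepresentable condition (Zhao and Yu (2006)), its thresholded version is analyzed under sparse eigenvalue conditions (Meinshausen and Yu (2009)), and marginal screening needs large marginal effects (Fan and Lv (2008)).

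Li and Shao (2015) suggested assuming instead that $\Sigma$ or $\Omega=\Sigma^{-1}$ is sparse, and developed parallel theories for the two cases. Both theories restrict $\|\Omega\|_1$ and so rule out severe collinearity. It remains to ask which kinds of sparsity help by themselves.

Several lines of work bear on this question. Jin, Zhang, and Zhang (2014) searched small connected subgraphs of a thresholded Gram matrix, and Fan, Ke, and Wang (2020) removed estimated factors before selection. Both use eigenvalue conditions. Das and Kempe (2008) and Bhathena et al. (2026) solved subset selection for a given Gram matrix with a tree-like or banded graph, a structure that sample covariance matrices do not have.

For ill-conditioned designs, the closest results concern prediction. Kelner et al. (2021, 2023, 2024) treated precision matrices of small treewidth, spectra with few outliers, and matrices that are well conditioned apart from a low-rank term after rescaling. Chandrasekaran, Meka, and Stavropoulos (2025) treated random supports. These results do not give exact selection under a condition on $\Delta$ alone, and do not cover a general sparse $\Sigma$ with a fixed support. Hardness for unrestricted fixed designs is shown in Har-Peled, Indyk, and Mahabadi (2018), Gupte and Vaikuntanathan (2021), and Gao and Aragam (2025).

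The purpose of this paper is to locate the boundary. We give a method whose cost is exponential in $s$, but in which the power of $p$ is set by the number of factors. It allows hubs of arbitrarily large degree, any number of near-dependencies, and factors of any strength. Under a standard complexity assumption, we then show that the condition on the zero pattern cannot be weakened, that the power of $p$ must grow linearly with the number of factors, and that no analogous result holds for a sparse $\Omega$.

Section 2 describes the method, and Section 3 gives its properties. Section 4 contains the lower bounds and compares the different kinds of sparsity. Section 5 discusses limitations. All proofs are in the Appendix.

## 2. The Methodology

We use the following structural condition.

**(C1)** $\Sigma=\Psi+LL'$, where $L$ is a $p\times r$ matrix and $\Psi$ is positive definite. There are $\Lambda\ge1$ and $\alpha\in(0,1]$ such that, for all $k,m\ge1$ and all $b_1,\dots,b_m$ with disjoint supports of size at most $k$,

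$$\Big(\sum_i b_i\Big)'\Psi\Big(\sum_i b_i\Big)\le\Lambda k\,m^{1-\alpha}\sum_i b_i'\Psi b_i. \tag{2.1}$$

Every covariance matrix satisfies (2.1) with the multiplier $m$. The condition asks for a power saving over this trivial bound. It imposes no quantitative lower bound on eigenvalues and no condition on $L$.

The *graph* of a matrix joins $i\ne j$ when the $(i,j)$th entry is nonzero. The biclique $K_{t,t}$ consists of two disjoint groups of $t$ vertices and all edges between the groups.

**Lemma 1.** *Inequality (2.1) holds in each of the following cases.*

1. *$\Psi$ has at most $d$ nonzero entries per row, with $\Lambda=d$ and $\alpha=1$.*
2. *The graph of $\Psi$ has no subgraph $K_{t,t}$, with $\Lambda=3\sqrt t$ and $\alpha=1/(2t)$.*
3. *All but $d$ eigenvalues of $\Psi$ are at least $\lambda_{\max}(\Psi)/\kappa$, with $\Lambda=2\kappa+2d$ and $\alpha=1$.*

*For given $(\Lambda,\alpha)$, it is preserved by sums and by rescaling the variables. If it holds for $\Psi_0$ and $\Psi_0\preceq\Psi\preceq\kappa\Psi_0$, then it holds for $\Psi$ with $\kappa\Lambda$ in place of $\Lambda$.*

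The method is given $s,r,\Lambda,\alpha$ and a penalty $\lambda$. It is not given $\Psi$, $L$, or any graph.

A design of the type used by Kelner et al. (2023) shows why thresholding is not enough. Take many independent triples

$$z_1,\qquad z_1+\zeta z_2,\qquad z_2+\zeta z_3,$$

with standard normal $z$'s and tiny $\zeta$, and let the signal be $z_3$ from one triple. All marginal effects are at most $\zeta$. The covariance between the last two variables is also $\zeta$, so thresholding deletes it. Yet the *span* of the first two variables is almost perfectly correlated with the third. We therefore threshold correlations between spans.

Let $X$ be the design matrix, $y$ the response vector, and $\hat P_T$ the projection onto the columns indexed by $T$. For subspaces $V,W$, let $\rho(V,W)=\|P_VP_W\|$ be their largest canonical correlation. Put

$$\hat V_T^H=(I-\hat P_H)\,\mathrm{span}(X_T),\qquad \hat\rho_H(T,T')=\rho(\hat V^H_T,\hat V^H_{T'}),\qquad \tau=\frac1{8s}.$$

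Every singleton is an *$H$-cluster*. The union of disjoint $H$-clusters $T,T'$ is an $H$-cluster if it has at most $s$ elements and $\hat\rho_H(T,T')\ge\tau$. Bühlmann et al. (2013) merged variables by canonical correlation to form a partition. We keep all the clusters, including overlapping ones.

The remaining constants are as follows. Let $D(k,l,z)=(\Lambda kl/z^2)^{1/\alpha}$. If $r=0$, put $\delta=\tau/12$, $h=E_0=0$, and $J=1$. If $r\ge1$, put

$$\theta=\frac{\tau}{32s},\qquad\gamma=\frac{\theta^2}{16r},\qquad\delta=\frac\gamma{12},\qquad m=16\lceil D(s,2r,\delta)\rceil,$$

$$\ell=2s^2\lceil\log_2p\rceil,\qquad h=ms\ell,\qquad D_0=D(s,h+s,\delta),\qquad\eta=\frac1{16s(m^2+D_0)},$$

$$J=\lfloor D(h,s,1/2)\rfloor+1,\qquad E_0=Jh+\ell\Big(\frac1\eta+\frac{2s^2D_0}\gamma\Big).$$

In both cases let $Q=4\lceil E_0+sD(s,s,\tau/2)\rceil$.

**Step 1: conditioning sets.** Factors can make almost every small set a cluster. We suppress them by conditioning on a few observed covariates. If $r=0$, take $H_1=\emptyset$. Otherwise construct $H_1,\dots,H_J$ in turn.

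Let $B$ be the union of the sets already constructed, and start from $H=\emptyset$. In stage $t=1,\dots,s$, let $\mathcal A$ be the list of $H$-clusters of size $t$ that avoid $B$. Repeat the following until $\mathcal A$ is empty.

- **(a)** If some variable belongs to at least $\eta|\mathcal A|$ members of $\mathcal A$, choose one such variable and delete the members containing it.
- **(b)** Otherwise draw $m$ members independently and uniformly, and let $H'$ be their union with $H$. For each $T\in\mathcal A$, greedily form a maximal disjoint family of sets $T'\in\mathcal A$ with $\hat\rho_{H'}(T,T')\ge\gamma$. Call $T$ *crowded* if this family has more than $D_0$ members. If at most half of $\mathcal A$ is crowded, accept the draw: set $H=H'$ and delete the members that are not crowded. Otherwise draw again.

The value of $H$ after stage $s$ is the next conditioning set. The sampling idea follows Clarkson (1995). The use of random conditioning to reduce correlations is related to Raghavendra and Tan (2012).

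**Step 2: search.** For each conditioning set $H$, grow a tree from the root $A=\emptyset$. At node $A$, for each $t\le s-|A|$, rank the $H$-clusters $T$ of size $t$ by

$$\big\|P_{\hat V_T^H}(I-\hat P_{H\cup A})y\big\|. \tag{2.2}$$

Each of the top $Q^t$ clusters that is disjoint from $A$ gives a child $A\cup T$.

**Step 3: selection.** A candidate is a disjoint union, of size at most $s$, of a node and at most $r$ further clusters for the same $H$. Let $\widehat{\mathcal M}$ minimize

$$\|(I-\hat P_T)y\|^2+\lambda|T| \tag{2.3}$$

over all candidates $T$.

## 3. Asymptotic Results

The bounds below hold for finite samples. The constant $C_0$ depends only on $M$ in (C2), and $C$ depends only on $M$ and $\alpha$. Both are taken sufficiently large. Write

$$\Gamma=(2\Lambda s)^{C_0s/\alpha}\quad\text{if }r=0,\qquad\Gamma=(2\Lambda rs\log p)^{Cs}\quad\text{if }r\ge1 .$$

The main step is to show that few clusters survive the conditioning.

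**Lemma 2.** *Assume (C1) and*

**(C2)** *$\|b'x_i\|_{\psi_2}\le M(b'\Sigma b)^{1/2}$ for all $b$, and $\|\varepsilon_i\|_{\psi_2}\le M$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm;*

**(C3)** *$n\ge C_0s^3\log p$ if $r=0$, and $n\ge(2\Lambda rs)^C\log^2p$ if $r\ge1$.*

*With probability at least $1-2/p$, Step 1 and the listing of the resulting clusters take at most $np^2\Gamma$ arithmetic operations. The sets $H_1,\dots,H_J$ are disjoint and have at most $h$ elements each. For each of them and each $t\le s$:*

1. *there are at most $pQ^t$ clusters of size $t$;*
2. *for every $R$ with $|R|\le s$, at most $Q^t$ clusters $T$ of size $t$ satisfy $\hat\rho_H(R,T)\ge\tau$.*

**Theorem 1.** *Assume (C1)–(C3), $|\mathcal M|\le s$, and*

**(C4)** *$n\Delta\ge64C_0(r+1)^2\sigma^2\log p$.*

*If $4C_0\sigma^2\log p\le\lambda\le n\Delta/8$, then with probability at least $1-3/p$ the method returns $\widehat{\mathcal M}=\mathcal M$ within $np^{\max(2,r)}\Gamma$ arithmetic operations.*

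For fixed $r$, (C4) is the signal condition of best subset selection up to a constant. Neither the sample size nor the operation count involves $\|\beta\|$, $\|L\|$, or the condition number of $\Sigma$.

Li and Shao (2015) considered $\log p\asymp n^a$ with $0<a<1/3$. In that setting, fix $r$ and $\alpha$, and let $\Lambda s\le n^b$ for a small enough $b>0$. Then (C3) holds for large $n$ and $\Gamma=p^{o(1)}$. With at most two factors, the method costs $np^{2+o(1)}$ operations, essentially the cost of forming the sample covariance matrix.

For prediction, neither (C4) nor the factor $p^r$ is needed. Let $\hat A$ minimize $\|(I-\hat P_{H_1\cup A})y\|$ over the nodes of the tree for $H_1$. Let $\hat\beta$ be the least squares estimator on $H_1\cup\hat A$.

**Theorem 2.** *Assume (C1)–(C3) and $|\mathcal M|\le s$. With probability at least $1-3/p$, $\hat\beta$ is computed within $np^2\Gamma$ arithmetic operations and*

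$$(\hat\beta-\beta)'\Sigma(\hat\beta-\beta)\le C\sigma^2\,\frac{h+s\log p}{n}.$$

*Here $h=0$ if $r=0$, and $h\le(2\Lambda rs)^C\log p$ otherwise.*

## 4. Comparison of Sparsity Conditions

The randomized exponential time hypothesis (rETH) states that, for some $c_0>0$, no bounded-error randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{c_0v})$. In the next result a selector is a randomized Turing machine. It is given $s$ and a rational $\Sigma$, and may read the successive digits of as many observations as its time allows.

**Theorem 3.** *Assume rETH. There are $c>0$ and $s_0$ such that the following holds for every fixed even $s\ge s_0$ and $q\in(0,1)$. Consider Gaussian models (1.1) with*

$$|\mathcal M|=s,\qquad\sigma_i\varepsilon_i\sim N(0,1),\qquad\mathrm{Var}(y_i)\le s+2,\qquad\Delta\ge\frac1{8s}.$$

*For each class of positive definite matrices below, no selector running in time $O(p^{cs})$ finds $\mathcal M$ with probability at least $2/3$ in all such models.*

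1. *$\Sigma$ is a multiple of the identity plus a positive semidefinite matrix of rank at most $2s$.*
2. *$\Sigma$ has unit diagonal, a bipartite graph, and $\max_i\sum_j|\Sigma_{ij}|^q\le3$.*
3. *$\Omega_{ij}=0$ whenever $|i-j|>17$.*

Best subset selection succeeds in all these models with $O(s\log p)$ observations, so the obstacle is purely computational.

Part 1 shows that $p^{\max(2,r)}$ in Theorem 1 cannot be improved to $p^{o(r)}$, whatever function of $s$ and $r$ multiplies it. Part 2 shows that the $\ell_q$ sparsity measure used by Li and Shao (2015) is not sufficient by itself for any $q>0$. Part 3 separates their two cases. A banded $\Sigma$ is covered by Theorem 1, while a banded $\Omega$ is hard, even though prediction is tractable there (Kelner et al. (2021)). These statements do not conflict with their theorems, which also restrict $\|\Omega\|_1$.

Every bipartite graph is a subgraph of a biclique. Lemma 1 and Theorems 1 and 3 therefore classify the covariance patterns.

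**Corollary 1.** *Let $\mathcal G$ be a family of graphs closed under relabeling and taking subgraphs. Let $\Sigma$ range over the positive definite matrices whose graphs lie in $\mathcal G$.*

1. *Suppose $K_{t,t}\notin\mathcal G$ for some $t$. Assume (C2), $|\mathcal M|\le s$, and $n\ge64C_0(s^3+\sigma^2/\Delta)\log p$, and take $\lambda$ as in Theorem 1. Then $\mathcal M$ is found in $np^2(2ts)^{O(ts)}$ operations with probability at least $1-3/p$.*
2. *Otherwise, under rETH, the lower bound of Theorem 3 holds for this class.*

The exclusion of a biclique is also known to make the dominating set problem tractable (Philip, Raman, and Sikdar (2012)).

Our upper bounds count arithmetic operations, whereas Theorem 3 counts bit operations. This does not account for the gap. The method needs only rational linear algebra and definiteness tests. Its analysis tolerates rounding that is small relative to the bounds (A.2) and (A.6) below, and $O(s\log p+\log n)$ digits suffice for this in the models constructed for Theorem 3.

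## 5. Discussion

Covariance sparsity can replace the usual design conditions in variable selection, provided it is of the right kind. Exact zeros in $\Sigma$ suffice when they exclude a biclique, even after a bounded number of arbitrary factors is added. Under rETH, small entries in $\Sigma$ and zeros in $\Omega$ do not suffice.

The method is meant to establish this boundary. Its constants are large, its cost is exponential in $s$, and we have not studied it numerically. We do not claim that the powers of $s$ in (C3), or the second logarithm when $r\ge1$, are necessary. Unlike Li and Shao (2015), we require an exactly sparse $\beta$ and joint sub-Gaussian tails. Relaxing these assumptions, and finding the best exponent of $p$ between $cr$ and $r$, are left open.

## Appendix: Proofs

### A.1. Proof of Lemma 1

Discard any zero $b_i$. For parts 1 and 2, it suffices to bound the largest eigenvalue of the $m\times m$ correlation matrix of the $b_i$ under $\Psi$.

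In part 1 this matrix has at most $kd$ nonzero entries per row, each at most one in absolute value.

For part 2, a $K_{t,t}$-free graph on $N$ vertices has at most $tN^{2-1/t}$ edges (Kővári, Sós, and Turán (1954)). Apply this to the union of the supports, and bound the off-diagonal part by its Frobenius norm. The largest eigenvalue is at most

$$1+\sqrt{2t}\,(km)^{1-1/(2t)}\le3\sqrt t\,k\,m^{1-1/(2t)}.$$

For part 3, let $P$ project onto the eigenvectors of the $d$ smallest eigenvalues. The $b_i$ are orthogonal, so at most $2d$ of them have $\|Pb_i\|^2>\|b_i\|^2/2$. This group satisfies (2.1) with multiplier $2d$. Each remaining vector has $b_i'\Psi b_i\ge\lambda_{\max}(\Psi)\|b_i\|^2/(2\kappa)$, so the remaining group satisfies (2.1) with multiplier $2\kappa$. The Cauchy–Schwarz inequality combines the two groups.

The closure properties follow directly from (2.1). $\square$

### A.2. Preliminaries

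Represent $b'x$ by the vector $x(b)=u(b)+f(b)$ in $\mathbb R^{p+r}$, where $u(b)=(\Psi^{1/2}b,0)$ and $f(b)=(0,L'b)$. Then $\|x(b)\|^2=b'\Sigma b$. Let $F=\{0\}\times\mathbb R^r$. Let $V_T$ and $U_T$ be the images under $x(\cdot)$ and $u(\cdot)$ of the vectors supported in $T$. Write

$$x^H(b)=(I-P_{V_H})x(b),\qquad V_T^H=(I-P_{V_H})V_T.$$

We say that a set of variables *hits* a family of sets if it meets every member.

**Lemma A.1.** *If $\dim W\le l$, then at most $D(k,l,z)$ disjoint sets $T$ of size at most $k$ satisfy $\rho(U_T,W)\ge z$. Consequently, all such sets are hit by at most $kD(k,l,z)$ variables.*

*Proof.* For $N$ disjoint such sets, (2.1) gives $\|\sum_iP_{U_{T_i}}\|\le\Lambda kN^{1-\alpha}$. Hence

$$Nz^2\le\sum_i\mathrm{tr}(P_WP_{U_{T_i}})\le l\Lambda kN^{1-\alpha}.$$

For the second assertion, take the union of a maximal disjoint family. $\square$

Define *$\Psi$-clusters* in the same way as $H$-clusters, but with the merging rule $\rho(U_T,U_{T'})\ge4\tau$. Given a set of size at most $s$, start from its singletons and merge for as long as possible. This partitions the set into $H$-clusters with pairwise $\hat\rho_H<\tau$. It can likewise be partitioned into $\Psi$-clusters with pairwise correlations below $4\tau=1/(2s)$. In either case, vectors $v_i$ from the corresponding subspaces satisfy

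$$\tfrac12\sum_i\|v_i\|^2\le\Big\|\sum_iv_i\Big\|^2\le2\sum_i\|v_i\|^2. \tag{A.1}$$

For $n$ independent isotropic sub-Gaussian vectors in dimension $K$, the sample covariance is within $\delta$ of the identity in operator norm, with probability at least $1-2e^{-z}$, once $n\gtrsim(K+z)/\delta^2$ (Vershynin (2018, Theorem 4.6.1)). By (C2), (C3), and a union bound over supports, with probability at least $1-1/p$,

$$(1-\delta)\,b'\Sigma b\le\|Xb\|^2/n\le(1+\delta)\,b'\Sigma b\qquad\text{whenever }|\mathrm{supp}(b)|\le h+2s. \tag{A.2}$$

We work on this event. For $|H|\le h$, minimizing over the coordinates in $H$ gives the same comparison between $\|(I-\hat P_H)Xb\|^2/n$ and $\|x^H(b)\|^2$ for all $2s$-sparse $b$. Such a perturbation changes correlations by at most $2\delta/(1-\delta)$. Thus

$$|\hat\rho_H(T,T')-\rho(V_T^H,V_{T'}^H)|\le3\delta,\qquad|T|,|T'|\le s. \tag{A.3}$$

### A.3. Removing the factors

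In this subsection $r\ge1$, $|H|\le h$, and the sets $T,T',T_i$ have size at most $s$. The factor contribution left in $T$ is measured by

$$\vartheta_H(T)=\max_{b\ne0,\ \mathrm{supp}(b)\subset T}\frac{\|(I-P_{V_H})f(b)\|}{\|u(b)\|}.$$

It cannot increase when $H$ grows.

Call $T$ *remote* from $H$ if $\rho(U_T,U_H)<\delta$. Put $W_H=U_H\oplus F$, which contains $V_H$. Suppose $T$ is remote and $b$ is supported in $T$. Then $x^H(b)-u(b)\in W_H$ and $\|P_{W_H}u(b)\|\le\delta\|u(b)\|$. Therefore

$$\|x^H(b)\|^2\ge(1-\delta^2)\|u(b)\|^2,\qquad\|x^H(b)-u(b)\|\le\{\vartheta_H(T)+\delta\}\|u(b)\|. \tag{A.4}$$

In particular, the unit vectors along $x^H(b)$ and $u(b)$ are within $2\{\vartheta_H(T)+\delta\}$ of each other.

**Lemma A.2.**

1. *If $T$ is remote from $H$ and $\vartheta_H(T)\le\delta$, then at most $D_0$ disjoint sets $T'$ have $\hat\rho_H(T,T')\ge\gamma$.*
2. *If $T_1,\dots,T_N$ are remote from $H$, have $\vartheta_H(T_i)>\theta$, and have pairwise $\hat\rho_H<\gamma$, then $N\le1/(2\gamma)$.*
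3. *In a disjoint family $\{T_i\}$, let $H_{-i}=\bigcup_{j\ne i}T_j$. Fewer than $m/16$ indices satisfy $\vartheta_{H_{-i}}(T_i)>\delta$.*

*Proof.* For part 1, suppose $\rho(U_{T'},U_{H\cup T})<\delta$. Then $T'$ is remote. A unit vector of $V_{T'}^H$ has the form $u'+w$, with $u'\in U_{T'}$, $w\in W_H$, $\|u'\|\le2$, and $\|w\|\le3$. A unit vector of $V_T^H$ is within $4\delta$ of a unit vector of $U_T$. Hence

$$\rho(V_T^H,V_{T'}^H)<4\delta+2\delta+3\delta,$$

and (A.3) gives $\hat\rho_H(T,T')<12\delta=\gamma$. Now apply Lemma A.1 with $W=U_{H\cup T}$.

For part 2, let $G=(I-P_{V_H})F$. This is a subspace of $W_H$ of dimension at most $r$, orthogonal to $V_H$. For each $i$, choose $b$ supported in $T_i$ such that $g=(I-P_{V_H})f(b)$ and $u=u(b)$ satisfy $\|g\|>\theta\|u\|$. We have $\langle x^H(b),g\rangle=\langle u,g\rangle+\|g\|^2$. The unit vector $v_i$ along $x^H(b)$ therefore satisfies

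$$\|P_Gv_i\|\ge\frac{\|g\|-\delta\|u\|}{\|g\|+\|u\|}\ge\frac{\theta-\delta}{1+\theta}\ge\frac\theta2 .$$

By (A.3), $|\langle v_i,v_j\rangle|\le2\gamma$ for $i\ne j$. Consequently

$$\frac{N\theta^2}4\le\sum_i\|P_Gv_i\|^2\le r(1+2N\gamma)=r+\frac{N\theta^2}8,$$

so $N\le8r/\theta^2=1/(2\gamma)$.

For part 3, suppose there are $k=m/16$ such indices, and note that $k\ge2r$. For each of them take a maximizing vector $u_i+f_i\in V_{T_i}$ with $\|u_i\|=1$. Let $P$ be the $k\times k$ projection onto the row space of the matrix with columns $f_i$. Some $i$ has $P_{ii}\le r/k$. The $i$th column of $I-P$ lies in the kernel of that matrix, so

$$f_i=\sum_{j\ne i}c_jf_j,\qquad c_j=\frac{P_{ji}}{1-P_{ii}},\qquad\sum_{j\ne i}c_j^2=\frac{P_{ii}}{1-P_{ii}}\le\frac{2r}k .$$

The squared distance from $f_i$ to $V_{H_{-i}}$ is then at most

$$\Big\|\sum_{j\ne i}c_ju_j\Big\|^2\le2\Lambda sr\,k^{-\alpha}\le\delta^2,$$

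which contradicts the choice of $f_i$. $\square$

### A.4. Proof of Lemma 2

First let $r\ge1$, and consider the construction of one conditioning set.

*Length of the construction.* A list starts with at most $p^s$ members, and each accepted draw at least halves it. Over all stages there are thus at most $\ell$ accepted draws and at most $\ell/\eta$ uses of (a). Every $H$ and $H'$ has at most $h$ elements and avoids $B$.

Consider a draw $T_1,\dots,T_m$ in (b), and let $T_0$ be a further independent uniform member of $\mathcal A$. Since (a) does not apply, the $m+1$ sets fail to be disjoint with probability at most $m^2s\eta$. By Lemma A.1, $T_0$ fails to be remote from $H'$ with probability at most $sD_0\eta$. By exchangeability, monotonicity of $\vartheta$, and Lemma A.2(3), the probability that the sets are disjoint and $\vartheta_{H'}(T_0)>\delta$ is at most $1/16$.

Lemma A.2(1) now shows that the expected fraction of crowded members is at most $1/8$. Each draw is therefore accepted with probability at least $3/4$. With probability at least $1-1/p$, no acceptance in Step 1 takes more than $\lceil\log_2(pJ\ell)\rceil$ attempts.

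*An exceptional set.* At an accepted draw, consider the deleted sets that are remote from $H'$ and have $\vartheta_{H'}>\theta$. Take a disjoint family of them, and join two members when $\hat\rho_{H'}\ge\gamma$. No member is crowded, so its neighbors are hit by $sD_0$ variables and its degree is at most $sD_0$. By Lemma A.2(2), every independent set in this graph has at most $1/(2\gamma)$ members. The family thus has at most $(sD_0+1)/(2\gamma)\le sD_0/\gamma$ members.

It follows that all these deleted sets are hit by $s^2D_0/\gamma$ variables. The sets of size at most $s$ that are not remote from $H'$ are hit by another $sD_0$ variables.

Let $E$ consist of these variables for all accepted draws, the variables chosen in (a), and $B$. Then $|E|\le E_0$. A set of size at most $s$ that avoids $E$ is remote from every value taken by $H$. If it ever belongs to $\mathcal A$, it satisfies $\vartheta_H\le\theta$ from its deletion onward.

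*Induction on the stage.* We claim that after stage $t$, every $\Psi$-cluster of size at most $t$ that avoids $E$ has $\vartheta_H\le\theta$.

Assume the claim for $t-1$, and take $H$ at the start of stage $t$. Suppose that a $\Psi$-cluster of size at most $t$ avoids $E$ and is formed by merging $T$ and $T'$. By (A.3) and (A.4),

$$\hat\rho_H(T,T')\ge4\tau-4(\theta+\delta)-3\delta\ge\tau .$$

By induction on size, every such $\Psi$-cluster is an $H$-cluster. Those of size $t$ enter $\mathcal A$ and are later deleted. This proves the claim.

Now let $T$ be any set of size at most $t$ that avoids $E$. Partition it into $\Psi$-clusters and use (A.1). After stage $t$ this gives $\vartheta_H(T)\le\sqrt{2s}\,\theta\le\tau/16$. By (A.3) and (A.4), for $|R|\le s$,

$$\hat\rho_H(R,T)\ge\tau\quad\Longrightarrow\quad\rho(V_R^H,U_T)\ge\tau-3\delta-\tau/4\ge\tau/2 .$$

Lemma A.1 then shows that, after stage $t$,

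$$\{T:|T|\le t,\ \hat\rho_H(R,T)\ge\tau\}\ \text{ is hit by at most }Q/4\text{ variables.} \tag{A.5}$$

If $r=0$, then $H=\emptyset$ and $V_T=U_T$. In that case (A.5) holds for $t=s$ directly from (A.3) and Lemma A.1.

*Counting.* Let $N_t$ be the largest number of $H$-clusters of size $t$ that contain a given variable. If (A.5) holds for sizes up to $t-1$, then

$$N_1=1,\qquad N_j\le\frac Q4\sum_{i=1}^{j-1}N_iN_{j-i},\qquad2\le j\le t .$$

The Catalan recursion gives $N_j\le Q^{j-1}$. This applies at the start of stage $t$, and to the final $H$ for all sizes. Together with (A.5), it proves both counting assertions.

Listing clusters, or finding the crowded ones, requires at most $p^2Q^{O(s)}$ correlation tests. Each test costs $nQ^{O(1)}$ operations, and the number of such passes is $Q^{O(1)}$. The definition of $Q$ gives the total $np^2\Gamma$. $\square$

### A.5. Proof of Theorem 1

Condition on $X$ and on the random draws, and assume (A.2) and the conclusions of Lemma 2. Step 1 does not use $y$, so the error vector $e=(\sigma_i\varepsilon_i)$ keeps its distribution.

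For a fixed matrix $W$ of rank at most $t$ and norm at most one, a net argument gives $\|We\|^2\lesssim\sigma^2(t+z)$ with probability at least $1-\exp(-z)$. Thus, with $\nu=C_0\sigma^2\log p$,

$$P(\|We\|^2>\nu t)\le p^{-5t}. \tag{A.6}$$

We apply this to at most $(s+2)p^t$ matrices for each $t\ge1$. The total failure probability is at most $1/p$.

*The search finds the strong clusters.* Fix one conditioning set $H$. Partition $\mathcal M$ into $H$-clusters $T_1,T_2,\dots$ with pairwise $\hat\rho_H<\tau$. Let $\beta^{(i)}$ agree with $\beta$ on $T_i$ and vanish elsewhere. Put

$$t_i=|T_i|,\qquad\mu_i=(I-\hat P_H)X\beta^{(i)},\qquad a_i=\|\mu_i\|.$$

Order the clusters so that $a_i^2/t_i$ is nonincreasing. Call $T_i$ *strong* if $a_i^2>16\nu t_i$, and *weak* otherwise.

Suppose $T_i$ is strong and $A=T_1\cup\dots\cup T_{i-1}$ is a node. Let $w=\sum_{j\ge i}\mu_j$ and $v=\mu_i/a_i$, and let $P$ project onto $\hat V_A^H$. The ordering and (A.1) give

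$$\sum_{j\ge i}a_j\le sa_i,\qquad\|w\|\le\sqrt{2s}\,a_i,\qquad\|Pv\|\le\sqrt{2s}\,\tau .$$

The residual signal is $(I-\hat P_{H\cup A})X\beta=w-Pw$. It belongs to $\hat V^H_{\mathcal M}$, has norm at most $sa_i$, and satisfies

$$\langle v,w-Pw\rangle\ge a_i-\tau sa_i-2\tau sa_i=\tfrac58a_i .$$

By (A.6), the score (2.2) of $T_i$ is at least $5a_i/8-\sqrt{\nu t_i}$. A cluster $T$ of the same size with $\hat\rho_H(\mathcal M,T)<\tau$ has score at most $a_i/8+\sqrt{\nu t_i}$, which is strictly smaller. By Lemma 2(2), $T_i$ is among the top $Q^{t_i}$ clusters. By induction, the union of the strong clusters is a node.

*At most $r$ clusters are weak.* By Lemma A.1 and the choice of $J$, some conditioning set has $\rho(U_H,U_{\mathcal M})<1/2$. Use this $H$ above. The argument for (A.4), together with (A.2), gives $a_i^2\ge n\|u(\beta^{(i)})\|^2/2$. A weak cluster therefore has

$$\|u(\beta^{(i)})\|^2\le32\nu t_i/n .$$

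If $r+1$ clusters were weak, there would be a nontrivial relation $\sum_jc_jf(\beta^{(j)})=0$ among them. Choose $i$ maximizing $|c_i|\sqrt{t_i}$, and scale so that $c_i=1$. The vector $b=\beta-\sum_jc_j\beta^{(j)}$ is supported in $\mathcal M\setminus T_i$, and

$$\Delta t_i\le\|x(\beta-b)\|^2=\Big\|\sum_jc_ju(\beta^{(j)})\Big\|^2\le\frac{32(r+1)^2\nu t_i}n .$$

This contradicts (C4). Hence $\mathcal M$ is a candidate.

*The true model minimizes (2.3).* This part is the usual argument for best subset selection. Take $T\ne\mathcal M$ with $|T|\le s$. Put $a=|\mathcal M\setminus T|$, $b=|T\setminus\mathcal M|$, and $w=(I-\hat P_T)X\beta$. By (A.2), $\|w\|^2\ge n\Delta a/2$, where the right side is read as zero if $a=0$. By (A.6),

$$|\langle w,e\rangle|\le\|w\|\sqrt{\nu(a+b)},\qquad\|(\hat P_{T\cup\mathcal M}-\hat P_{\mathcal M})e\|^2\le\nu(a+b).$$

The criterion at $T$ minus the criterion at $\mathcal M$ is therefore at least

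$$\tfrac12\|w\|^2-3\nu(a+b)+\lambda(b-a)\ge a\Big(\frac{n\Delta}4-3\nu-\lambda\Big)+b(\lambda-3\nu)>0 .$$

Finally, a tree has at most $(2Q)^k$ nodes of size $k$. The cluster sizes in a candidate sum to at most $s$, so there are at most $p^rQ^{O(s)}$ candidates. This gives the operation count. $\square$

### A.6. Proof of Theorem 2

The first part of the preceding proof uses neither (C4) nor the special choice of $H$. Apply it to $H=H_1$, and let $A$ be the union of the strong clusters. Put $\mu^*=\hat P_{H\cup A}X\beta$. By (A.1), $\|X\beta-\mu^*\|^2\le32\nu s$.

Since $A$ is a node, $\|y-X\hat\beta\|\le\|y-\mu^*\|$. Expanding the squares gives

$$\|X\hat\beta-\mu^*\|\le2\|X\beta-\mu^*\|+2\|\hat P_{H\cup A\cup\hat A}\,e\|.$$

A union bound over the at most $p^{3s}$ sets of size at most $2s$ shows that the last squared norm is $O\{\sigma^2(h+s\log p)\}$, with probability at least $1-p^{-2}$. The vector $\hat\beta-\beta$ is $(h+2s)$-sparse, so (A.2) gives the stated bound. Step 3 is not used, which removes the factor $p^r$. $\square$

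### A.7. Proof of Theorem 3

*A hard search problem.* By the sparsification lemma of Impagliazzo, Paturi, and Zane (2001), rETH remains true when $v$ counts both variables and clauses. The standard reduction (Cormen et al. (2009, Section 34.5.5)) turns such a formula into a subset sum instance with $N=O(v)$ items of $O(N)$ bits.

Give the items independent uniform weights in $\{1,\dots,2N\}$. If there is a solution, then the solution of minimum weight is unique with probability at least $1/2$ (Mulmuley, Vazirani, and Vazirani (1987)). For each guess of that minimum, replace every item by $2N^2+1$ times its value plus its weight, and change the target accordingly. Solutions can be checked. Hence, for some $c_1>0$, no algorithm running in time $O(2^{c_1N})$ solves every such instance that has exactly one solution with probability at least $1/2$.

As in the split-and-list reductions of Pătraşcu and Williams (2010), divide the items into $k$ nearly equal groups and list the subset sums of each group. Subtract the target from every entry of the first list. We obtain integers $a_1,\dots,a_{p_0}$ in $k$ consecutive lists, with

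$$p_0\le k2^{\lceil N/k\rceil},\qquad|a_j|\le A=2^{O(N)}.$$

Exactly one choice $\mathcal M_0$ of one entry per list sums to zero.

*Class 1.* Let $k=s$. Take independent standard normal variables $g_0,\dots,g_k$, $f_1,\dots,f_{k-1}$, and $u_1,\dots,u_{p_0}$, and put $f_0=f_k=0$. For $j$ in list $l$, define the covariate

$$x_j=g_l+2a_jg_0+2k^2A(f_l-f_{l-1})+\zeta u_j. \tag{A.7}$$

There are $2k$ factors. The signal is

$$\mu=\sum_{j\in\mathcal M_0}x_j=g_1+\dots+g_k+\zeta\sum_{j\in\mathcal M_0}u_j .$$

Suppose that a combination of at most $k$ covariates is at $L_2$ distance less than $1/2$ from $\mu$. The components along $g_1,\dots,g_k$ show that it uses exactly one index $j_l$ from each list, with coefficient $b_l>1/2$. The components along the $f_l$ give $|b_l-b_1|\le1/(4kA)$. If these indices differ from $\mathcal M_0$, their integer sum is nonzero, so

$$\Big|\sum_lb_la_{j_l}\Big|\ge\frac12-\frac14=\frac14 .$$

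The component along $g_0$ is then at least $1/2$, a contradiction. Thus $\Delta\ge1/(4s)$.

*Class 2.* Use (A.7) with $k=s/2$, and call its covariance matrix $\Sigma_0$. For a small rational $\xi>0$, let $w\sim N(0,I-\xi^2\Sigma_0)$ be independent of $x$. Take the $2p_0$ covariates $x^\pm=w\pm\xi x$. Then

$$\mathrm{Cov}(x^+)=\mathrm{Cov}(x^-)=I,\qquad\mathrm{Cov}(x^+,x^-)=I-2\xi^2\Sigma_0 .$$

Choose $\xi$ so that $p_0(2\xi^2\|\Sigma_0\|)^q\le1$. The joint covariance matrix is then positive definite and belongs to class 2. The signal $\mu=\sum_{j\in\mathcal M_0}(x_j^+-x_j^-)/(2\xi)$ has $s$ nonzero coefficients.

A combination supported on any other set of size at most $s$ has the form $b'w+d'x$. The indices with both copies present number at most $k$, and they do not form $\mathcal M_0$. At every other index, $|d_j|=\xi|b_j|$. Since $\xi^2\|\Sigma_0\|\le1/2$,

$$\|b'w\|_{L_2}\ge\frac{\|b\|}{\sqrt2},\qquad\|\mu-d'x\|_{L_2}\ge\frac12-\frac{\|b\|}{\sqrt2}.$$

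These two errors are orthogonal and their norms sum to at least $1/2$. The squared distance is thus at least $1/8$, and $\Delta\ge1/(8s)$.

*Class 3.* Let $k=s$. Each factor $\phi$ in (A.7) is used by an interval of consecutive indices $j$, where we regard $g_0$ as used by all of them. Put $\phi_j=\phi$ at the first index of the interval. At later indices put $\phi_j=\phi_{j-1}+\zeta v_{j\phi}$, with new independent standard normal variables $v_{j\phi}$.

Define $x_j$ by (A.7) with each $\phi$ replaced by $\phi_j$. For each factor used by $j$, add two covariates: a new independent standard normal $z_{j\phi}$, and $w_{j\phi}=z_{j\phi}+\phi_j$. The signal remains $\mu=\sum_{j\in\mathcal M_0}x_j$.

The covariates with index $j$ form a block of size at most nine. There are as many underlying standard normal variables as covariates. Since $\phi_j=w_{j\phi}-z_{j\phi}$, each underlying variable is a linear function of at most two consecutive blocks. Hence $\Omega$ is block tridiagonal, and its entries vanish for $|i-j|>17$.

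Every covariate involves at most one of $g_1,\dots,g_k$. A combination of at most $k$ covariates within distance less than $1/2$ of $\mu$ must therefore use exactly one covariate for each $g_l$, with coefficient above $1/2$, and no others. If one of them is $w_{jg_l}$, its component along $z_{jg_l}$ is not cancelled, which is a contradiction. So all of them are among the $x_j$, and the argument for class 1 gives $\Delta\ge1/(4s)$.

*The reduction.* In each construction, choose a rational $\zeta=2^{-O(N)}$ such that $\mu-\sum_{l\ge1}g_l$ has standard deviation at most $2^{-2N}$. With standard normal noise, $\mathrm{Var}(y_i)\le s+2$.

The matrix $\Sigma$, the covariates, and the substitute response $\sum_{l\ge1}g_l+\varepsilon$ can all be generated without knowing $\mathcal M_0$. For at most $2^N$ observations, the substitution changes the joint law by at most $2^{-N}$ in total variation. Each observed coordinate is Gaussian with variance at least one. The requested digits can therefore be simulated with negligible error, in time polynomial in $p$, $N$, and the selector's running time.

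Since $p\le9p_0$ and $k\ge s/2$, a selector running in time $O(p^{cs})$ would find $\mathcal M_0$ with probability at least $1/2$ in time $2^{O(cN+N/s)}$, with an absolute constant in the exponent. For small $c$ and large $s$, this contradicts the choice of $c_1$. $\square$
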